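# Single-Letter Converses for Quantized Compressed Sensing of Bernoulli–Gaussian Signals with Arbitrary Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kipnis, Reeves and Eldar gave single-letter upper bounds on the distortion of quantized compressed sensing, with a matching converse for Gaussian signals. We ask how much better one can do on their Bernoulli–Gaussian example when the nonadaptive sensing matrix, the encoder and the decoder are all optimized. Suppose that each entry is nonzero with probability $p\le 1/5$, and that $\delta\le p$ measurements and $R$ nats are available per entry. We prove that, with no limit on the sensing power, the least mean-squared error is exactly $1-\delta/p+(\delta/p)D^\infty(pR/\delta)$, where $D^\infty$ is Shannon's distortion-rate function. The converse holds at every blocklength and noise level. For $1/5<p<1$ we prove the formula only at low and at high rates.**

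**For every sparsity level, we also find the smallest measurement rate at which Shannon's function can be attained. For an i.i.d. Bernoulli–Gaussian signal it is $p$, however small the positive bitrate. For a signal with several such bands it is given by a water-filling rule. The main tool is a Kraft inequality for the leverage scores of random submatrices.**

## I. Introduction

A random signal $X^n$ is observed through

$$Y^m=\mathbf HX^n+\sigma N^m, \tag{1}$$

where $N^m$ is standard Gaussian noise. It must then be reconstructed from a description of $Y^m$ that uses $nR$ nats. The mean-squared error (MSE) depends on three design choices: the sensing matrix $\mathbf H$, the encoder and the decoder.

Kipnis, Reeves and Eldar [1] took $\mathbf H$ to be right-orthogonally invariant and analyzed two encoders built from Gaussian codebooks, called CE and LCE. Related schemes are studied in [2], [3]. For a Gaussian signal, [1, Thm. 3] shows that LCE is optimal. For the sparse prior

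$$P_X=(1-p)\delta_0+p\,\mathcal N(0,1/p), \tag{2}$$

the schemes are compared in [1] with two lower bounds. One ignores the rate constraint and the other ignores the measurement constraint. This leaves open how far the results can be improved, particularly if the matrix may also be redesigned.

There is a reason to expect a gain. A low-rate code describes only the largest entries of a sparse signal, so a suitable matrix might supply everything the code needs with fewer than $pn$ rows. For Gaussian processes, a rate constraint does lower the required sampling rate [4].

We prove the following results for nonadaptive matrices.

- *Converse for each matrix:* For the prior (2) with $p\le1/5$, we give a non-asymptotic bound that accounts jointly for the measurements, the noise and the rate.
- *Exact tradeoff:* For $p\le1/5$ and unrestricted sensing power, the bound is tight. It is optimal to measure only part of the signal and to spend all the rate on that part. The result extends to signals with several bands, each of which is Gaussian or has $p\le 1/5$.
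- *Critical measurement rate:* For Bernoulli–Gaussian bands of any sparsity, we determine when Shannon's distortion-rate function is attainable.

## II. Problem Formulation and Related Work

### A. Problem assumptions

Logarithms are natural. The noise level $\sigma\ge0$ is fixed; in [1] it equals one.

**A1** The entries are $X_i=\sqrt{v_i}\,B_iG_i$, where $B_i\sim\mathrm{Bernoulli}(p_i)$ and $G_i\sim\mathcal N(0,1)$ are all independent. The indices are divided into $K$ bands. Band $k$ contains a fraction of them tending to $\alpha_k>0$, and its entries share parameters $p_k\in(0,1]$ and $v_k>0$.

**A2** The matrix $\mathbf H$ has $m\le\delta n$ rows, is independent of the signal and the noise, and is known to the encoder and the decoder.

The *i.i.d. case* is $K=1$ and $v=1/p$, which is the prior (2). We write $T=\{i:B_i=1\}$ for the support.

### B. Optimal sensing and quantization

A rate $R$ code maps $Y^m$ to a message $W$ with at most $e^{nR}$ values, and maps $W$ to an estimate $\hat X^n$. Its distortion is $\frac1n\mathbb E\|X^n-\hat X^n\|^2$. Throughout, $\delta,R>0$.

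*Definition 1:* $D^\star(\delta,R)$ is the infimum of the limit superior of the distortion, over all sequences of matrices satisfying A2 and all rate $R$ codes.

No power constraint is imposed on $\mathbf H$. Let $D_k(r)$ be Shannon's distortion-rate function for one entry of band $k$. The function for the whole signal is

$$D^\infty(R)=\min\Big\{\sum_k\alpha_kD_k(r_k):\ \sum_k\alpha_kr_k\le R\Big\}.$$

These functions are convex, positive and decrease to zero, so their subgradients at positive rates are finite and negative. Conditioning on $B_i=1$ gives

$$D_k(r)\ge p_kv_ke^{-2r/p_k}. \tag{3}$$

### C. Earlier bounds

Without a rate constraint, $p$ measurements per entry suffice to recover the signal (2), as shown by Wu and Verdú [5]. For $\delta<p$, the model-based bound of Guo and Davies [6] gives an MSE of at least $1-\delta/p$. They also proposed leaving part of the signal unmeasured. Our achievability scheme combines these two ideas with a source code, and our contribution is the converse.

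With a rate constraint, Leinonen, Codreanu, Juntti and Kramer [7] obtained a converse by revealing the support to both ends. For (2) and $\tau=\delta/p\le1$, that argument gives $1-\tau+\tau e^{-2R/(p\tau)}$. It does not charge for describing the locations of the nonzero entries, which is the dominant cost when $p$ is small. Our converse reveals the support to the encoder only.

A discrete relative of our problem is Massey's question of whether time sharing is the best linear lossy code for a Bernoulli source. It was answered by Ancheta for unbiased bits and by Wu [8] in general. That problem has a single constraint, whereas here a real linear map is followed by an arbitrary code with its own budget.

## III. Converse for Arbitrary Sensing Matrices

### A. A non-asymptotic bound

In the i.i.d. case, let

$$\tau(\mathbf H)=1-\tfrac1n\mathbb E\big\|X^n-\mathbb E[X^n\mid Y^m,T]\big\|^2$$

for a fixed matrix $\mathbf H$. This is the fraction of the signal energy recovered by an estimator that knows the support.

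***Theorem 1 (Converse):*** *Consider the prior (2) with $p\le1/5$. For every $n$, every $m\times n$ matrix and every rate $R$ code,*

$$\tfrac1n\mathbb E\|X^n-\hat X^n\|^2\ \ge\ 1-\tau+\tau D^\infty(R/\tau),\qquad \tau=\tau(\mathbf H), \tag{4}$$

*even if the encoder knows $T$. The right side, read as $1$ when $\tau=0$, is nonincreasing in $\tau$. Moreover, $\tau(\mathbf H)\le\min\{1,m/(np)\}$. If $\sigma=1$ and $\mu_n$ is the empirical spectral distribution of $\mathbf H^T\mathbf H$, then also*

$$\tau(\mathbf H)\le\frac1p\int\frac{\lambda}{1+\lambda}\,d\mu_n(\lambda). \tag{5}$$

### B. Discussion

Like the Gaussian converse of [1], Theorem 1 needs no invariance assumption on the matrix. Together, (4) and (5) give a single-letter lower bound on the distortion function $D(P_X,\mu,R)$ of [1].

For a particular matrix, (4) can be smaller than the unquantized minimum MSE (MMSE), because the support may be hard to find. The next section shows that (4) is tight once the matrix is optimized.

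## IV. Single-Letter Formulas

### A. I.i.d. signal

***Theorem 2 (Exact tradeoff):*** *Consider the prior (2) and let $\tau=\min\{1,\delta/p\}$. If $p\le1/5$, then for all $\delta,R>0$,*

$$D^\star(\delta,R)=1-\tau+\tau D^\infty(R/\tau). \tag{6}$$

*If $1/5<p<1$, there are $r_-(p)>0$ and $r_+(p)<\infty$ such that (6) holds whenever $R/\tau\le r_-(p)$ or $R/\tau\ge r_+(p)$.*

The optimum can be very far from anything attainable with the matrices of [1]. The mechanism is the one observed in [6].

*Example 1:* Fix $R>0$ and $\tau\in(0,1)$, put $\delta=\tau p$, and let $p\to0$. Then $D^\star\to1-\tau$. In contrast, the asymptotic MMSE of right-orthogonally invariant matrices with $m/n\to\delta$ tends to $1$, uniformly in the spectrum. Hence so do the CE and LCE distortions.

*Proof:* The entropy of the support tends to zero while the rate per nonzero entry diverges. Thus $D^\infty(R/\tau)\to0$, which gives the first claim.

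A right-orthogonally invariant observation is a degraded version of $AX^n$, where $A$ is an $m\times n$ i.i.d. Gaussian matrix. Reveal $T'=T\setminus\{i\}$. Then $B_iG_i$ is seen through a scalar Gaussian channel whose signal-to-noise ratio has the law of $\chi^2_m/\chi^2_{|T'|-m+1}$. This ratio converges to $\tau/(1-\tau)$.

The MMSE of $X_i$ in the limiting channel is $1-\tau\mathbb E[G^2\pi(G)]$. Here $G\sim\mathcal N(0,1)$, and $\pi(x)$ is the posterior probability of $B_i=1$ at the output $x/\sqrt{1-\tau}$. As $p\to0$, $\pi\to0$ pointwise, and dominated convergence applies. ∎

### B. Signal with several bands

***Theorem 3 (Joint allocation):*** *Under A1 and A2, suppose that every $p_k$ lies in $(0,1/5]\cup\{1\}$. Then*

$$D^\star(\delta,R)=\inf\ \sum_k\alpha_k\big[(1-\tau_k)p_kv_k+\tau_kD_k(r_k)\big], \tag{7}$$

*where the infimum is over $\tau_k\in[0,1]$ and $r_k\ge0$ such that*

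$$\sum_k\alpha_k\tau_kp_k\le\delta,\qquad\sum_k\alpha_k\tau_kr_k\le R. \tag{8}$$

In particular, nothing is gained by measurements that mix different bands.

### C. Critical measurement rate

***Theorem 4 (Critical rate):*** *Under A1 and A2, with arbitrary $p_k\in(0,1]$, let $-2\theta$ be a subgradient of $D^\infty$ at $R$, and put*

$$\delta_R=\sum_{k:\,v_k>\theta}\alpha_kp_k .$$

*There are constants $c_1,c_2\in(0,\infty)$, depending only on $R$ and the signal distribution, such that for all $\delta>0$,*

$$c_1[\delta_R-\delta]^+\le D^\star(\delta,R)-D^\infty(R)\le c_2[\delta_R-\delta]^+ .$$

*In the i.i.d. case, $\delta_R=p$ for every $R>0$.*

When all bands are Gaussian, $\delta_R$ is the vector counterpart of the critical sampling rate of [4]. For sparse bands, the water level $\theta$ is compared with the variance $v_k$ of a *nonzero* entry. Every band above that level needs as many measurements as lossless recovery does.

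## V. Proofs

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$.

### A. The scalar problem

Fix $p\in(0,1]$ and $s>0$, and let $q=1-p$. Let $U=BG$, with $B\sim\mathrm{Bernoulli}(p)$ and $G\sim\mathcal N(0,1)$ independent. Define

$$g(p,s)=\sup\big\{\mathbb E[sCU-sC^2/2]-I(U;C)\big\},$$

where $C$ ranges over square-integrable variables jointly distributed with $U$. By the definition of $D_k$, for $\theta>0$,

$$g(p_k,v_k/\theta)=\sup_{r\ge0}\Big\{\frac{p_kv_k-D_k(r)}{2\theta}-r\Big\}. \tag{9}$$

The first lemma is the classical optimality condition of rate-distortion theory [9].

***Lemma 1:*** *There is a symmetric probability measure $Q$ such that $w(x)=\log\int e^{scx-sc^2/2}\,Q(dc)$ satisfies*

$$\mathbb Ew(U)=g(p,s),\qquad\mathbb Ee^{scU-w(U)}\le e^{sc^2/2}\quad\text{for all }c\in\mathbb R.$$

*Proof:* Maximize $\mathbb Ew(U)$ over sub-probability measures $Q$. For each $x$, $w(x)$ is vaguely continuous in $Q$ and at most $sx^2/2$. A maximizer therefore exists by compactness and Fatou's lemma. It has mass one, and by concavity it can be taken symmetric.

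Let $\rho(x,c)=e^{scx-sc^2/2-w(x)}$. Moving $Q$ toward a point mass at $c$ gives $\epsilon^{-1}\mathbb E\log(1+\epsilon(\rho(U,c)-1))\le0$. Letting $\epsilon\downarrow0$ gives $\mathbb E\rho(U,c)\le1$.

Donsker–Varadhan, applied conditionally on $C$, now gives $g\le\mathbb Ew(U)$. The test channel $\rho(x,c)Q(dc)$ has $I(U;C)\le\mathbb E\log\rho(U,C)$, which gives the reverse inequality. ∎

Fix such a $w$. It is even and convex, and $w(0)\le0$. Define

$$\tilde q=qe^{-w(0)},\qquad\zeta=\mathbb Ee^{-w(G)},\qquad L(c)=\log\mathbb Ee^{scG-w(G)},$$

$$u(t)=\log\frac{e^t-\tilde q}{p},\qquad u_0(t)=\log\frac{e^t-q}{p}.$$

Both $u$ and $u_0$ are increasing and concave. Lemma 1 gives $q\le\tilde q<1$ and

$$L(c)\le u(sc^2/2),\qquad\log\zeta\le u(0)\le0. \tag{10}$$

Put $\kappa(p,s)=p\,(\mathbb Ew(G)+u(0))$. Then

$$g\ge\kappa\ge0,\qquad\text{and }\kappa>0\text{ if }s>1. \tag{11}$$

Indeed, $g-\kappa$ is the divergence between Bernoulli laws with parameters $q$ and $\tilde q$. By (10) and Jensen's inequality, $\kappa\ge0$, with equality only if $w$ is constant. In that case $Q=\delta_0$ and $L(c)=s^2c^2/2$, so (10) forces $s\le1$.

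For $\ell\in(0,1]$ and a square-integrable $C$ jointly distributed with $G$, let

$$\phi_\ell(t)=u(\ell t)+\frac{1-\ell}{\ell}u_0(\ell t),\qquad\Phi_\ell(G,C)=\mathbb E\big[sCG-\phi_\ell(sC^2/2)\big]-I(G;C).$$

Since $\phi_1=u$, Donsker–Varadhan and (10) give

$$\Phi_1(G,C)\le\mathbb Ew(G). \tag{12}$$

We call $(p,s)$ *regular* if $\Phi_\ell(G,C)\le\mathbb Ew(G)$ for all $\ell\in(0,1]$ and all $C$.

### B. A Kraft inequality for leverage scores

Given $a_1,\dots,a_n\in\mathbb R^m$ and $T\subseteq\{1,\dots,n\}$, let

$$\Sigma_T=\sigma^2I+\sum_{j\in T}a_ja_j^T,\qquad\ell_i(T)=a_i^T\,\Sigma_{T\cup\{i\}}^{+}\,a_i\in[0,1],$$

where $+$ denotes the pseudoinverse. The score $\ell_i(T)$ does not depend on whether $i\in T$, but it can depend on all the other coordinates. The next lemma takes the place of a chain rule.

***Lemma 2:*** *Let $\pi_i,\pi_i'$ be probability mass functions on $\{0,1\}$, and write $b_i=\mathbf 1\{i\in T\}$. With $0^0=1$,*

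$$\sum_T\ \prod_{i=1}^n\pi_i(b_i)^{\ell_i(T)}\,\pi_i'(b_i)^{1-\ell_i(T)}\le1 .$$

The proof expands the numerator and the denominator of $\det\Sigma_T/\det\Sigma_T$ in different ways, a device familiar from the supersymmetry method. Both expansions are classical; see [10] and [11]. Their product is a fractional partition of the cube into subcubes, the kind of object used in query complexity [12].

*Proof:* By continuity we may assume that the mass functions are positive, and then that $\sigma>0$. Rescale so that $\sigma=1$, and write $\Delta(T)=\det\Sigma_T$. Let $A_S$ be the matrix with columns $a_i$, $i\in S$. By the Cauchy–Binet formula,

$$\Delta(T)=\sum_{S\subseteq T}\det(A_S^TA_S).$$

Let $N,N'$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $\eta_i=\frac12(\langle a_i,N\rangle^2+\langle a_i,N'\rangle^2)$. Given $N,N'$, form a random set $\mathcal Z$ by including each $i$ independently with probability $1-e^{-\eta_i}$. The Gaussian integral gives

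$$\mathbb P(\mathcal Z\cap T=\emptyset)=\mathbb Ee^{-\sum_{i\in T}\eta_i}=1/\Delta(T).$$

For disjoint sets $S,Z$, let $\omega(S,Z)=\det(A_S^TA_S)\,\mathbb P(\mathcal Z=Z)$. Say that $(S,Z)$ *covers* $T$ if $S\subseteq T$ and $Z\cap T=\emptyset$. Multiplying the two displays shows that, for every $T$,

$$\sum_{(S,Z)\text{ covers }T}\omega(S,Z)=1. \tag{13}$$

Regard (13) as a probability distribution on the pairs covering $T$. If $i\in T$, the probability that $i\notin S$ is $\Delta(T\setminus\{i\})/\Delta(T)$. If $i\notin T$, the probability that $i\notin Z$ is $\Delta(T)/\Delta(T\cup\{i\})$. By the matrix determinant lemma, both equal $1-\ell_i(T)$. Thus $i\in S\cup Z$ with probability $\ell_i(T)$.

By the weighted AM–GM inequality, the term indexed by $T$ in the lemma is at most

$$\sum_{(S,Z)\text{ covers }T}\omega(S,Z)\prod_{i\in S\cup Z}\pi_i(b_i)\prod_{i\notin S\cup Z}\pi_i'(b_i).$$

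Sum over $T$ with $(S,Z)$ fixed. The coordinates outside $S\cup Z$ are free, so the last product sums to one. The total is therefore unchanged if $\pi'$ is replaced by $\pi$. After this replacement, (13) shows that it equals $\sum_T\prod_i\pi_i(b_i)=1$. ∎

### C. The basic converse inequality

Fix $\mathbf H$. Let $a_i$ be $\sqrt{v_i}$ times its $i$th column, and let $\bar\ell_i=\mathbb E\ell_i(T)$. Since $\ell_i(T)$ is independent of $B_i$,

$$\sum_ip_i\bar\ell_i=\mathbb E\operatorname{tr}\Big(\Sigma_T^+\sum_{i\in T}a_ia_i^T\Big)\le m. \tag{14}$$

***Lemma 3:*** *Let $\theta>0$, $s_i=v_i/\theta$, $g_i=g(p_i,s_i)$ and $\kappa_i=\kappa(p_i,s_i)$. For any rate $R$ code whose message is a function of $(Y^m,T)$, the quantity $\Gamma=\frac1{2\theta}\mathbb E[\|X^n\|^2-\|X^n-\hat X^n\|^2]$ satisfies*

$$\Gamma\le nR+\sum_i\big[g_i-(1-\bar\ell_i)\kappa_i\big]. \tag{15}$$

*If every $(p_i,s_i)$ is regular, then*

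$$\Gamma\le nR+\sum_i\bar\ell_i\,g_i. \tag{16}$$

*Proof:* Write $\hat X_i=\sqrt{v_i}\,C_i$ and $t_i=s_iC_i^2/2$, so that

$$\Gamma=\sum_i\mathbb E[s_iC_iB_iG_i-t_i].$$

In terms indexed by $i$, the functions $w,u,u_0$ are those of the pair $(p_i,s_i)$.

*The amplitudes.* We use the entropy form of the geometric Brascamp–Lieb inequality [13], [14]. If unit vectors $e_i$ and weights $\ell_i\ge0$ satisfy $\sum_i\ell_ie_ie_i^T\preceq I$, then every probability measure $\nu$ satisfies

$$\sum_i\ell_i\,\mathrm{KL}\big(\nu_i\|\mathcal N(0,1)\big)\le\mathrm{KL}\big(\nu\|\mathcal N(0,I)\big), \tag{17}$$

where $\nu_i$ is the marginal of $\nu$ along $e_i$. The usual statement assumes $\sum_i\ell_ie_ie_i^T=I$. The form above follows by adding rank-one terms and then dropping their nonnegative contributions.

Condition on a value of $T$, and write $\mathbb E_T$ and $I_T$ for the conditional expectation and mutual information. The vector $\tilde Y=(\Sigma_T^+)^{1/2}Y^m$ is standard Gaussian on the range of $\Sigma_T$. For $i\in T$ with $a_i\ne0$, write $(\Sigma_T^+)^{1/2}a_i=\sqrt{\ell_i}\,e_i$ and $\xi_i=\langle e_i,\tilde Y\rangle$. Then

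$$\xi_i\sim\mathcal N(0,1),\qquad\mathbb E_T[G_i\mid Y^m]=\sqrt{\ell_i}\,\xi_i,\qquad\sum_{i\in T}\ell_ie_ie_i^T\preceq I.$$

Apply (17) to the law of $\tilde Y$ given $W$, and average over $W$:

$$\sum_{i\in T}\ell_i\,I_T(\xi_i;W)\le I_T(Y^m;W). \tag{18}$$

Assume regularity. Apply it to the pair $(\xi_i,C_i/\sqrt{\ell_i})$ with $\ell=\ell_i$, and multiply by $\ell_i$:

$$\mathbb E_T[s_iC_iG_i]\le\ell_i\mathbb Ew(G)+\ell_iI_T(\xi_i;W)+\mathbb E_T\big[\ell_iu(t_i)+(1-\ell_i)u_0(t_i)\big]. \tag{19}$$

If $a_i=0$, then $\ell_i=0$ and the left side vanishes, so (19) still holds. Sum over $i\in T$, use (18), and average over $T$:

$$\Gamma\le I(Y^m;W\mid T)+\sum_ip_i\bar\ell_i\,\mathbb Ew(G)+\sum_i\mathbb E\big[B_i\ell_iu(t_i)+B_i(1-\ell_i)u_0(t_i)-t_i\big]. \tag{20}$$

*The support.* Let $P_i$ be the law of $B_i$. Define mass functions on $\{0,1\}$, depending only on $W$, by

$$\pi_i(0)=\tilde q_ie^{-t_i},\qquad\pi_i'(0)=q_ie^{-t_i}.$$

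Checking the two values of $B_i$ shows that, almost surely,

$$B_iu(t_i)-t_i=\log\frac{\pi_i(B_i)}{P_i(B_i)}+(1-B_i)w(0),\qquad B_iu_0(t_i)-t_i=\log\frac{\pi_i'(B_i)}{P_i(B_i)}. \tag{21}$$

Hence the last sum in (20) equals

$$\mathbb E\log\frac{\prod_i\pi_i(B_i)^{\ell_i}\pi_i'(B_i)^{1-\ell_i}}{\prod_iP_i(B_i)}+\sum_iq_i\bar\ell_i\,w(0).$$

By Lemma 2, for each value of $W$ the numerator is a sub-probability mass function of $T$. The expectation is therefore at most $I(T;W)$. Now (16) follows from $I(T,Y^m;W)\le nR$ and $g_i=p_i\mathbb Ew(G)+q_iw(0)$.

*Without regularity.* Use (12) instead. The last term of (19) becomes $\mathbb E_T[\ell_iu(t_i/\ell_i)]$. By concavity, this is at most $\mathbb E_Tu(t_i)-(1-\ell_i)u(0)$, and the resulting bound also holds when $\ell_i=0$. The first identity in (21), with the product law $\prod_i\pi_i$, then gives

$$\Gamma\le nR+\sum_i\big[p_i\bar\ell_i\,\mathbb Ew(G)-p_i(1-\bar\ell_i)u(0)+q_iw(0)\big],$$

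which is (15). ∎

### D. Regularity

***Lemma 4:*** *The pair $(p,s)$ is regular in each of the following cases:*

*(a) $p=1$ or $s\le1/p$;*

*(b) $s\ge s_0(p)$, for a finite constant $s_0(p)$;*

*(c) $p\le1/5$.*

*Proof:* If $p=1$, then $\phi_\ell=u$ and (12) applies. Assume $p<1$. Throughout, $x=\ell t$.

*Step 1: a sufficient condition.* We claim that

$$\phi_\ell(t)\ge\min\{u(t),\ u(0)+t/p\}. \tag{22}$$

The two terms on the right are the values of $\phi_\ell(t)$ at $\ell=1$ and as $\ell\downarrow0$. It suffices to show that $\partial_\ell\phi_\ell(t)$ can change sign only from positive to negative.

Let $\beta=\log(1/q)$ and $b=-w(0)\in[0,\beta)$. Then $u(t)=u_0(t-b)+b$. The function $\psi=-u_0''$ satisfies

$$\psi(x)=\frac1{4\sinh^2\frac{x+\beta}2},\qquad(\log\psi)'(x)=-\coth\frac{x+\beta}2 .$$

Since $u_0(0)=0$, differentiation gives

$$\partial_\ell\phi_\ell(t)=t\,(u'-u_0')(x)-\frac{u_0(x)-xu_0'(x)}{\ell^2}=t\,\psi(x)\left[\int_0^b\frac{\psi(x-y)}{\psi(x)}dy-t\int_0^1y\,\frac{\psi(yx)}{\psi(x)}dy\right].$$

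The first ratio is nonincreasing in $x$, because $\coth$ is decreasing. The second is nondecreasing in $x$, because $\tanh\frac{yx+\beta}2\ge y\tanh\frac{x+\beta}2$ for $y\in[0,1]$. The bracket is thus nonincreasing in $\ell$, which proves (22).

By (10), (22) and Donsker–Varadhan, $(p,s)$ is regular whenever

$$L(c)\le\log\zeta+t/p\qquad\text{for all }c,\text{ where }t=sc^2/2. \tag{23}$$

*Step 2: case (a).* As $|G|$ grows, $\cosh(scG)$ increases and $e^{-w(G)}$ decreases. Chebyshev's association inequality gives $e^{L(c)}\le\zeta\,\mathbb E\cosh(scG)=\zeta e^{st}$. So (23) holds if $s\le1/p$.

*Step 3: the case $p\le1/5$ and $\zeta\ge0.42\,p$.* The function $e^{L(c)}/\zeta$ is the moment generating function of a symmetric unimodal density. Such a density is a mixture of centered uniform densities. Hence, with $h(y)=\sinh(y)/y$,

$$F(t):=e^{L(c)}/\zeta=\mathbb E\,h(\sqrt t\,V)$$

for some random variable $V\ge0$. Put $t_*=3/(2p)$. The quantity

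$$\frac{e^{t_*}}{p^2h(2t_*)}=\frac{6e^{-3/(2p)}}{p^3(1-e^{-6/p})}$$

is increasing on $(0,1/5]$ and is below $0.415$ at $p=1/5$. By (10), for all $t\ge0$,

$$F(t)\le\frac{e^t}{p\zeta}\le e^{t-t_*}h(2t_*). \tag{24}$$

Since $h(y)\le e^{y^2/6}$, we have $h(2t_*)\le e^{t_*/p}$. So (24) gives $F(t)\le e^{t/p}$ for $t\ge t_*$.

Now let $t=\epsilon^2t_*$ with $0<\epsilon<1$. The power series of $h$ shows that $\epsilon h'(\epsilon y)/h'(y)$ is an average of the numbers $\epsilon^{2j}$, with weights that shift toward larger $j$ as $y$ grows. Thus $h(\epsilon y)$ is an increasing concave function of $h(y)$. Jensen's inequality and (24) at $t_*$ give

$$F(t)\le h(2\epsilon t_*)\le e^{2\epsilon^2t_*^2/3}=e^{t/p}.$$

This proves (23) in the present case.

*Step 4: estimates for large $s$.* We have $\int e^{w(y)-sy^2/2}dy=\sqrt{2\pi/s}$. With $\varphi$ the standard normal density, the Cauchy–Schwarz inequality gives

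$$\zeta\sqrt{2\pi/s}\ge\Big(\int\varphi(y)^{1/2}e^{-sy^2/4}dy\Big)^2,\qquad\text{that is,}\qquad\zeta\ge\frac{2\sqrt s}{1+s}. \tag{25}$$

Assume $s\ge7$ and put $\Lambda=-u(0)$. By (10) and (25), $0\le2\Lambda\le\log(s/3)$.

Let $\chi(x)=u_0(x)-x=\log\big(1+\frac qp(1-e^{-x})\big)$. This function is concave and increases from $0$ to $\log(1/p)$. We have two lower bounds:

$$\phi_\ell(t)-u(t)\ge\Big(\frac{\chi(x)}{\sqrt\ell}-\frac x{e^x-1}\Big)\log\frac1\ell, \tag{26}$$

$$\phi_\ell(t)-u(t)\ge\frac{\chi(x)}\ell-\chi(t)-\Lambda. \tag{27}$$

For (26), write the left side as

$$\frac{1-\ell}\ell\chi(x)-\int_x^t\frac{\tilde q\,y}{e^y-\tilde q}\,\frac{dy}y .$$

Then use $\frac{1-\ell}\ell\ge\ell^{-1/2}\log\frac1\ell$, and $\frac{\tilde qy}{e^y-\tilde q}\le\frac x{e^x-1}$ for $y\ge x$. Inequality (27) follows from $u_0-\Lambda\le u\le u_0$. Together, (26) and (27) imply that for all $t\ge0$,

$$\phi_\ell(t)-u(t)\ge-\Pi,\qquad\Pi:=\min\{\Lambda,\log(1/\ell)\}. \tag{28}$$

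Suppose that regularity fails, so that $\Phi_\ell(G,C)>\mathbb Ew(G)$ for some $\ell$ and $C$. Put $t=sC^2/2$. By (12),

$$\mathbb E[\phi_\ell(t)-u(t)]<0. \tag{29}$$

Next apply (12) to the Gaussian test channel with distortion $1/s$. Since $u(t)\le t+\log(1/p)$, this gives

$$\mathbb Ew(G)\ge\tfrac s2-\tfrac12-\tfrac12\log s-\log\tfrac1p .$$

On the other hand, $\phi_\ell(t)\ge t-\Lambda$ gives $\Phi_\ell(G,C)\le\frac s2\big(1-\mathbb E(G-C)^2\big)+\Lambda$. Therefore

$$\mathbb E(G-C)^2\le\frac{1+\log s+2\log(1/p)+\log(s/3)}s. \tag{30}$$

In the remaining two steps we show that (30) contradicts (29).

*Step 5: case (b).* Fix $p$. Choose $x_0>0$ and $\eta\in(0,1]$ with $\chi(x_0)-x_0/(e^{x_0}-1)\ge\eta$. By (30), the probability of the event $\{|C|\ge s^{-1/4}\}$ tends to one as $s\to\infty$, uniformly in $\ell$ and $C$. On this event, $t\ge\sqrt s/2$.

If $x\ge x_0$, the right side of (26) is at least $\eta\Pi$. If $x<x_0$, the right side of (27) is at least $t\chi(x_0)/x_0-\log(1/p)-\Lambda$, which exceeds $\Lambda\ge\eta\Pi$ for large $s$. Using (28) off the event, we contradict (29) for all large $s$.

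*Step 6: the rest of case (c).* By Steps 2 and 3, we may assume that $p\le1/5$, $s>1/p$ and $\zeta<0.42\,p$. Then (25) gives $s+2+1/s>22.6/p^2$, so

$$s\ge22/p^2\ge550 .$$

Substituting in (30) gives $\mathbb E(G-C)^2\le(3\log s-3)/s<0.03$.

It follows that $\mathbb P(|C|>0.15)\ge1/2$. Otherwise, since $\mathbb P(|G|\le0.674)<1/2$, we would have

$$\mathbb E(G-C)^2\ge2\int_{0.15}^{0.674}(y-0.15)^2\varphi(y)\,dy\ge0.635\cdot\frac{0.524^3}3>0.03 .$$

On the event $\{|C|>0.15\}$ we have $t\ge0.01125\,s\ge6$ and $2\Lambda\le\log(s/3)\le0.9\,t$. Since $q/p\ge4$, we also have $\chi(1)\ge1.26$ and $\chi(2)\ge1.49$. There are three ranges of $x$.

- If $x\ge2$, the coefficient of $\log(1/\ell)$ in (26) is at least $1.49-0.32>1$.
- If $1\le x<2$, then $\ell\le1/3$, and the coefficient is at least $1.26\sqrt3-1>1$.
- If $x<1$, then $\chi(x)/\ell\ge t\chi(1)$, while $\chi(t)\le\log(1/p)\le\chi(1)+0.46$. The right side of (27) is at least $1.26(t-1)-0.46-\Lambda\ge0.9\,t-\Lambda\ge\Lambda$.

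Thus $\phi_\ell(t)-u(t)\ge\Pi$ with probability at least $1/2$. Together with (28), this contradicts (29). ∎

### E. Achievability

***Lemma 5:*** *For arbitrary $p_k\in(0,1]$, $D^\star(\delta,R)$ is at most the right side of (7).*

*Proof:* After shrinking the $\tau_k$ slightly, we may assume that both inequalities in (8) are strict. Select a fraction $\tau_k$ of band $k$, and estimate the other entries by zero.

Divide the selected entries into blocks of length $n_0$. Measure each block with $\sqrt\gamma A$, where $A$ has $m_0=\min\{n_0,\lceil(p_k+\epsilon)n_0\rceil\}$ rows and any $m_0$ of its columns are independent. For small $\epsilon$ and large $n_0$, this respects the measurement budget.

If $m_0=n_0$, then $A$ is invertible. Otherwise, suppose that the support $T$ of the block has fewer than $m_0$ elements. If $|T'|<m_0$ and $T\not\subseteq T'$, some column indexed by $T$ lies outside the span of the columns indexed by $T'$. Almost surely, the noiseless measurement then lies outside that span too. So the block is almost surely the only consistent vector with fewer than $m_0$ nonzero entries.

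By the law of large numbers, the noiseless MMSE per entry tends to zero as $n_0\to\infty$. For fixed $n_0$, the noisy MMSE tends to the noiseless one as $\gamma\to\infty$, because the noiseless estimator can be approximated in $L^2$ by bounded continuous functions.

The encoder therefore has an estimate $\tilde X$ of the selected entries $X$ of band $k$ with arbitrarily small MSE. Take a nearly optimal rate $r_k$ codebook for $X$, let $c(\cdot)$ denote the nearest codeword, and send $c(\tilde X)$. Since

$$\|X-c(\tilde X)\|\le\|X-c(X)\|+2\|X-\tilde X\|,$$

the distortion on these entries approaches $D_k(r_k)$. ∎

### F. Proofs of the theorems

*Proof of Theorem 1:* The formula for the conditional mean in the proof of Lemma 3 gives $\tau(\mathbf H)=\frac1n\sum_i\bar\ell_i$. Hence (14) gives $\tau(\mathbf H)\le m/(np)$. For $\sigma=1$, the trace in (14) is a concave function of $\sum_{i\in T}a_ia_i^T$, whose mean is $\mathbf H\mathbf H^T$. Jensen's inequality gives (5).

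Take any positive $\tau\ge\tau(\mathbf H)$, and let $-2\theta$ be a subgradient of $D^\infty$ at $r=R/\tau$. The supremum in (9) is then attained at $r$. By Lemma 4(c), (16) and $g\ge0$, the distortion $D$ satisfies

$$\frac{1-D}{2\theta}\le R+\tau\Big(\frac{1-D^\infty(r)}{2\theta}-r\Big)=\frac{\tau(1-D^\infty(r))}{2\theta}. \tag{31}$$

This proves (4), with the case $\tau(\mathbf H)=0$ obtained by letting $\tau\downarrow0$. Monotonicity in $\tau$ holds because $1-D^\infty$ is concave and vanishes at zero. ∎

*Proof of Theorem 2:* Lemma 5 gives achievability. For the converse, condition on $\mathbf H$ and use (31) with $\tau=\min\{1,\delta/p\}$. This requires only that $(p,1/(p\theta))$ be regular, which always holds when $p\le1/5$.

Let $1/5<p<1$. As $r\to\infty$ we have $\theta\to0$, so Lemma 4(b) applies for large $r$. By (11), $g(p,1/p)>0$. By (9), the right derivative of $D^\infty$ at zero is therefore less than $-2$. So $\theta\ge1$ for small $r$, and Lemma 4(a) applies. ∎

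For the last two proofs, take any sequence of matrices and codes, and let $D$ be the limit superior of its distortion. Pass to a subsequence along which the average of $\bar\ell_i$ over band $k$ and over $\mathbf H$ converges to some $\tau_k\in[0,1]$. By (14),

$$\sum_k\alpha_k\tau_kp_k\le\delta. \tag{32}$$

*Proof of Theorem 3:* By Lemma 4, inequality (16) holds for every $\theta>0$. Using (9), it becomes

$$D\ge\inf_{r_k\ge0}\Big\{\sum_k\alpha_k\big[(1-\tau_k)p_kv_k+\tau_kD_k(r_k)\big]+2\theta\Big(\sum_k\alpha_k\tau_kr_k-R\Big)\Big\}.$$

For these fixed $\tau_k$, the minimization over $(r_k)$ in (7) is convex and strictly feasible. By Lagrange duality, its value is the supremum of the right side over $\theta$. With (32), this proves the converse. Lemma 5 gives achievability. ∎

*Proof of Theorem 4:* Write $g_k$ and $\kappa_k$ for the values at $(p_k,v_k/\theta)$. By (9) and the choice of $\theta$,

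$$D^\infty(R)=\sum_k\alpha_kp_kv_k-2\theta R-2\theta\sum_k\alpha_kg_k .$$

Thus (15) and (32) give

$$D-D^\infty(R)\ge2\theta\sum_k\alpha_k(1-\tau_k)\kappa_k\ge2\theta\Big(\min_{k:\,v_k>\theta}\frac{\kappa_k}{p_k}\Big)[\delta_R-\delta]^+ .$$

The minimum is positive by (11).

For the upper bound, let $(r_k)$ attain $D^\infty(R)$. Each $r_k$ minimizes $D_k(r)+2\theta r$. By (3), this forces $r_k=0$ whenever $v_k\le\theta$. Since $R>0$, some $r_k$ is positive. Hence $\delta_R>0$, and $\delta_R=p$ in the i.i.d. case.

Apply Lemma 5 with these rates, taking $\tau_k=\min\{1,\delta/\delta_R\}$ when $v_k>\theta$ and $\tau_k=0$ otherwise. The resulting distortion exceeds $D^\infty(R)$ by at most $[1-\delta/\delta_R]^+\sum_k\alpha_kp_kv_k$. ∎

## VI. Conclusion

For Bernoulli–Gaussian signals with $p\le1/5$, we determined the least distortion attainable with a given number of nonadaptive measurements and a given rate, when the sensing power is unrestricted. No change of matrix, codebook or decoder can take the results of [1] below (6), and block-diagonal matrices approach it. For every $p$, we also determined the measurement rate needed to attain Shannon's distortion-rate function.

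We have not proved (6) for $1/5<p<1$ at intermediate rates. By Lemma 3, it would follow from the scalar statement that every pair $(p,s)$ is regular. Under a finite power constraint, Theorem 1 remains a lower bound, but we do not claim that it is tight.
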